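# Sharp Solvability Thresholds for Controlled Fully Coupled FBSDEs Driven by Sub-diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a scalar controlled fully coupled forward-backward stochastic differential equation driven by sub-diffusion has, for at least one control, a solution adapted to the natural filtration of the noise. The subordinator has a positive drift and an arbitrary nonzero Lévy measure. For a compact control domain, under regularity, monotonicity and nondegeneracy conditions, we prove that the range of the controlled drift must dominate an explicit multiple of the curvature of the terminal function. The constant is optimal: for a cash management system, the inequality is necessary and sufficient on every horizon. For the same system with unconstrained controls and a terminal function that is affine near $\pm\infty$, we characterize solvability with an $L^p$ control, $2<p<\infty$, by a Besov-type integral against the Lévy tail. Finally, we solve a utility maximization problem in which every optimal control violates the maximum principle stated by Hao, Shi and Zhang.

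## 1 Introduction

Pontryagin's maximum principle compares an optimal control with its spike variations. It therefore presupposes that the state equation remains solvable after each such variation. For forward stochastic differential equations with Lipschitz coefficients this is automatic, and Peng [13] obtained the general principle. For the backward equations of Pardoux and Peng [12], solvability rests on martingale representation. Hu and Peng [10] and Peng and Wu [14] solved fully coupled *forward-backward stochastic differential equations* (FBSDEs) under monotonicity conditions. Hu, Ji and Xue [9] proved a global maximum principle for fully coupled systems.

To describe markets in which trading pauses, Zhang and Chen [16, 17] replaced Brownian motion by the sub-diffusion $X_t=B_{L_t}$. Here $L$ is the inverse of an independent subordinator with drift $\kappa>0$ and Lévy measure $\nu$. Hao, Shi and Zhang [8] then stated a maximum principle, with a possibly non-convex control domain $U$, for
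$$
\begin{cases}
dx(t)=b(t,x(t),y(t),v(t))\,dt+\sigma(t,x(t),y(t),z(t))\,dX_t,\\
-dy(t)=f(t,x(t),y(t),v(t))\,dt-z(t)\,dX_t,\\
x(0)=x_0,\qquad y(T)=\phi(x(T)).
\end{cases}\tag{1.1}
$$
In their formulation both the control and the state are adapted to the natural filtration of $X$, and solvability for every control is taken from [17].

Zhang and Chen have since corrected the underlying representation theorem. It holds in a filtration that contains the whole path of $L$ at time zero; see [18, Theorem 2.2] and the comments after it. Fully coupled equations are solved in this larger filtration in [19], and a similar enlargement was used earlier by Di Nunno and Sjursen [5]. The present state may then depend on future pauses of the market.

The correction does not determine how much of the formulation in [8] survives, because the control can absorb risk that a stochastic integral cannot. Call a control *feasible* if (1.1) has a solution in the natural filtration. For $\nu\neq0$ we prove the following.

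1. Let $U$ be compact, let Assumption 2.1 hold, and let the noise be nondegenerate at time $T$. If a feasible control exists, then
$$
\Sigma(x)^2|\phi''(x)|\le 2\kappa\,\operatorname*{osc}_{v\in U}\big[\phi'(x)b(T,x,\phi(x),v)+f(T,x,\phi(x),v)\big]\quad\text{for a.e. }x,\tag{1.2}
$$
where $\Sigma$ is the terminal volatility defined in (2.1). The bound does not involve $\nu$. For autonomous coefficients bounded along the graph of $\phi$, with $\phi''$ uniformly continuous, a uniformly strict inequality is sufficient on short horizons.

2. For the cash management system (4.1), (1.2) is necessary and sufficient for every horizon and every compact $U$. For $U=\mathbb R$ and $\phi$ affine near $\pm\infty$, we find the exact condition for a feasible $L^p$ control, $2<p<\infty$. For example, if $\phi(x)=x^+$ and $\nu([r,\infty))\asymp r^{-\alpha}$ near zero, the condition is $p<5-2\alpha$.

3. For the same system, with a smooth convex non-affine $\phi$ satisfying (1.2) and $U=[-M,M]$, we maximize $y(0)$ explicitly. No optimal control satisfies the maximum principle of [8]. The value is the same for all $\nu\neq0$ and differs from the Brownian value.

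We know of no earlier feasibility criterion for (1.1), but several ideas below have precedents. Lü, Yong and Zhang [11] and Biagini and Žitković [3] study the representation of random variables by adapted Lebesgue integrals. Here a stochastic integral is also available, and the target depends on the solution. El Karoui, Jeanblanc-Picqué and Shreve [6] express a hedging error as curvature times misspecified variance. Frey and Sin [7] show that option price bounds are governed by extreme volatilities, which is the mechanism behind Theorem 5.1 i). Hedging with a budget of quadratic variation, used in Theorem 4.2, is due to Bick [4].

Section 2 fixes the setting. Section 3 proves (1.2) and its converse. Section 4 gives the exact thresholds for the cash management system, and Section 5 treats the maximum principle. Section 6 concludes.

## 2 Problem statement and preliminaries

### 2.1 Properties of sub-diffusion

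Fix $T>0$. Let $B$ be a standard Brownian motion, and let $S$ be an independent subordinator with drift $\kappa>0$ and Lévy measure $\nu\neq0$. Put
$$
L_t=\inf\{u>0:S_u>t\},\qquad X_t=B_{L_t},\qquad \bar\nu(r)=\nu([r,\infty)).
$$
Thus the initial wake-up time $a$ of [8] is zero. Note that $\int_0^1\bar\nu(r)\,dr<\infty$.

Let $\{\mathcal F'_t\}$ be the usual augmentation of the natural filtration of $X$. Let $\{\mathcal G_t\}$ be the larger filtration of [18], generated by $L$ on $[0,T]$ and by $B$ up to time $L_t$. In both filtrations $X$ is a continuous square-integrable martingale with bracket $L$. Given $\mathcal G_t$, its later increments are independent and Gaussian. Set
$$
\tau_t=S_{L_t},\qquad A_t=\{\tau_t=t\}=\{L_s>L_t\text{ for all }s>t\}\in\mathcal F'_t .
$$
We write $P_\ell\varphi(x)=\mathbb E\varphi(x+B_\ell)$ for the heat semigroup.

**Lemma 2.1.**

i) *We have $dL_t=\kappa^{-1}1_{A_t}dt$. The function $t\mapsto\mathbb P(A_t)$ is continuous and positive, and equals $1$ at $0$. Also $\kappa L_r/r\to1$ in probability as $r\to0$.*

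ii) *The process $(L_{\tau_t+s}-L_{\tau_t},X_{\tau_t+s}-X_{\tau_t})_{s\ge0}$ is a copy of $(L,X)$, independent of $\mathcal F'_t\vee\sigma(\tau_t)$.*

iii) *For every $r>0$, the support of $L_r$ contains $0$ and $r/\kappa$.*

iv) *If $\zeta$ is continuous and $\mathcal F'_t$-adapted, and $\Phi\ge0$ is Borel, then*
$$
\mathbb E\sum_{u:\Delta S_u>0}\Phi(S_{u-},\zeta(S_{u-}),\Delta S_u)=\mathbb E\int_0^\infty\!\!\int\Phi(t,\zeta(t),s)\,\nu(ds)\,dL_t .
$$

*Proof.* The first two assertions of i) are [16, Proposition 3.2] and [2, Chapter III, Theorem 5]. They imply the third, since $\kappa L_r/r\le1$ and its mean tends to $1$.

Let $\{\mathcal K_u\}$ be the usual filtration of $(B,S)$. Then $\mathcal F'_t\vee\sigma(\tau_t)\subset\mathcal K_{L_t}$, and ii) is the strong Markov property at $L_t$.

Since $\nu\ne0$, $S_\varepsilon$ is unbounded for each $\varepsilon>0$, so $0$ is in the support of $L_r$. With positive probability $S$ has no jump larger than $\delta$ before time $r/\kappa$. The sum of the smaller jumps is independent of this event, and its mean tends to zero with $\delta$. Hence the sum of all these jumps is arbitrarily small with positive probability. This proves iii).

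Finally, $\{t<S_{u-}\}=\{L_t<u\}$, so $\zeta(S_{u-})$ is $\mathcal K_u$-adapted. It is left-continuous, hence predictable. Thus iv) is the compensation formula followed by the substitution $u=L_t$. ∎

We denote by $\dot L$ a predictable version of $dL_t/dt$ with values in $\{0,1/\kappa\}$.

### 2.2 Feasible controls for FBSDEs driven by sub-diffusion

**Definition 2.1.** A *control* is an $\mathcal F'_t$-progressive $U$-valued process $v$ with $\mathbb E\int_0^Tv^2dt<\infty$. It is *feasible* if (1.1) has an $\mathcal F'_t$-progressive solution, with $x,y$ continuous, such that
$$
\mathbb E\Big[\sup_{t\le T}\big(x(t)^2+y(t)^2\big)+\int_0^Tz(t)^2dL_t\Big]<\infty .
$$

For Lipschitz coefficients this is the solution concept of [8], by Doob's inequality. The cost functional of [8] is defined only for feasible controls.

**Assumption 2.1.** The set $U\subset\mathbb R$ is nonempty and compact. The coefficients are deterministic, and for some $K>0$:

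i) $b,f$ are continuous, and $K$-Lipschitz in $(t,x,y)$;

ii) $\sigma$ is $K$-Lipschitz in $(t,x,y,z)$ and non-increasing in $z$;

iii) $\phi\in C^1$, $0\le\phi'\le K$, and $\phi'$ is $K$-Lipschitz.

Read literally, Assumption 2.2 of [8] asks that $\Delta\sigma\,\Delta z\le-C(|\Delta x|^2+|\Delta y|^2+|\Delta z|^2)$. This is impossible when $\Delta z=0\ne\Delta x$. The example in [8, Section 5] satisfies the version with $-C|\Delta z|^2$ on the right when its parameter $n_2$ is positive, and so does our system (4.1). Condition ii) asks for less monotonicity than either version.

Under Assumption 2.1, the map $s\mapsto s-\sigma(T,x,\phi(x),\phi'(x)s)$ has slope at least $1$. Hence
$$
\Sigma(x)=\sigma\big(T,x,\phi(x),\phi'(x)\Sigma(x)\big)\tag{2.1}
$$
defines a continuous function $\Sigma$. It vanishes exactly where $\sigma(T,x,\phi(x),0)$ does. Put
$$
\Gamma(x,v)=\phi'(x)b(T,x,\phi(x),v)+f(T,x,\phi(x),v),
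$$
$$
\Gamma^+(x)=\max_{v\in U}\Gamma(x,v),\qquad\Gamma^-(x)=\min_{v\in U}\Gamma(x,v),\qquad D=\Gamma^+-\Gamma^- .
$$

## 3 A lower bound for controlled FBSDEs driven by sub-diffusion

Shortly before $T$, the state must be compatible both with a clock that almost stops and with one that runs at almost full speed. The control has to cover the difference. In the next two lemmas Assumption 2.1 holds, and $(x,y,z)$ is the solution for a feasible control $v$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$.

**Lemma 3.1.** *There are $r_0>0$ and, for each $N$, a constant $C_N$ with the following property. Let $t=T-r$ with $0<r\le r_0$, and let $\xi=x(t)$. Then almost surely on $\{|\xi|\le N\}$,*
$$
\mathbb E_t\sup_{t\le s\le T}\big|x(s)-\xi-\Sigma(\xi)(X_s-X_t)\big|^2\le C_Nr^2,\tag{3.1}
$$
$$
r\Gamma^-(\xi)-C_Nr^{3/2}\le y(t)-P_{\Sigma(\xi)^2(L_T-L_t)}\phi(\xi)\le r\Gamma^+(\xi)+C_Nr^{3/2}.\tag{3.2}
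$$

*Proof.* Take $r\le1$ and work on $\{|\xi|\le N\}$. Integrals and suprema are over $[t,T]$, and constants $C$ do not depend on $N$. Put $\pi=\phi'(\xi)$ and
$$
\bar x(s)=\xi+\Sigma(\xi)(X_s-X_t),\qquad \bar y=\phi(\xi)+\pi(\bar x-\xi),\qquad\bar z=\pi\Sigma(\xi).
$$
Let $(\hat x,\hat y,\hat z)=(x-\bar x,y-\bar y,z-\bar z)$, and let $G(u)=\phi(u)-\phi(\xi)-\pi(u-\xi)$. By (2.1),
$$
d\hat x=b\,ds+(\rho-c\hat z)\,dX,\qquad d\hat y=-f\,ds+\hat z\,dX,\qquad\hat x(t)=0,
$$
where $0\le c\le K$ and $|\rho|\le K(r+|x-\xi|+|y-\phi(\xi)|)$. Also
$$
\hat y(T)=\phi(x(T))-\phi(\bar x(T))+G(\bar x(T)).
$$
Define the almost surely finite quantities
$$
\mathcal N^2=\mathbb E_t\Big[\sup(\hat x^2+\hat y^2)+\int\hat z^2dL\Big],
$$
$$
\varepsilon^2=\mathbb E_t\Big[G(\bar x(T))^2+\Big(\int(|b|+|f|)ds\Big)^2+\int\rho^2dL\Big].
$$
Itô's formula and $c\ge0$ give $\mathbb E_t[\hat x(T)\hat y(T)]\le C\mathcal N\varepsilon$. Since $0\le\phi'\le K$,
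$$
|\phi(x(T))-\phi(\bar x(T))|^2\le K\hat x(T)\big(\hat y(T)-G(\bar x(T))\big).
$$
Hence $\mathbb E_t\hat y(T)^2\le C(\mathcal N\varepsilon+\varepsilon^2)$. Apply Doob's inequality and the Itô isometry, first to the equation for $\hat y$ and then to the one for $\hat x$. This gives $\mathcal N^2\le C(\mathcal N\varepsilon+\varepsilon^2)$, so $\mathcal N\le C\varepsilon$.

On the other hand, $|G(u)|\le K(u-\xi)^2/2$ and $dL\le ds/\kappa$. With the Lipschitz bounds, these yield $\varepsilon^2\le C_Nr^2+Cr\mathcal N^2$. For small $r_0$ we get $\mathcal N\le C_Nr$, which proves (3.1).

Taking conditional expectations in the equation for $y-\pi x$, we obtain
$$
y(t)=\phi(\xi)+\mathbb E_tG(x(T))+\mathbb E_t\int(f+\pi b)\,ds .
$$
Because $|G'(u)|\le K|u-\xi|$, replacing $x(T)$ by $\bar x(T)$ changes the right side by at most $C_Nr^{3/2}$. The same bound holds for replacing $f+\pi b$ by $\Gamma(\xi,v(s))$. Finally,
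$$
\phi(\xi)+\mathbb E_tG(\bar x(T))=P_{\Sigma(\xi)^2(L_T-L_t)}\phi(\xi),
$$
and (3.2) follows. ∎

The volatility of $x$ depends on the unknown $z$ and may vanish. We must therefore show that the state cannot avoid the points where $\phi$ is strongly curved.

**Lemma 3.2.** *Suppose $\Sigma$ has no zero. For every $\xi_*\in\mathbb R$ there is $C$ such that*
$$
\mathbb P\big(A_{T-r}\cap\{|x(T-r)-\xi_*|\le Cr\}\big)>0
$$
*along a sequence $r\downarrow0$.*

*Proof.* Since $\inf_{t\le T}\mathbb P(A_t)>0$, there is an interval $I=[\xi_*-N,\xi_*+N]$ such that $\mathbb P(A_t\cap\{x(t)\in I\})>0$ for all $t\le T$. On $I$ we have $0<s_0\le|\Sigma|\le s_1$, and (3.1) holds with a constant $C_*$.

Let $q=\frac12\mathbb P(2\le B_1\le3)$, and choose $c_0>0$ with $4C_*\kappa c_0\le qs_0^2$. For large $k$ put
$$
r_k=c_0/k,\qquad t_k=T-r_k,\qquad d_k=\sqrt{(r_k-r_{k+1})/\kappa}.
$$
Then $r_k^2\le2\kappa c_0d_k^2$ and $d_k\asymp1/k$.

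Condition on $\mathcal F'_{t_k}$, and work on $A_{t_k}\cap\{x(t_k)\in I\}$. By Lemma 2.1 i) and ii), for large $k$ each of the two events
$$
A_{t_{k+1}}\cap\{\pm(X_{t_{k+1}}-X_{t_k})\in[2d_k,3d_k]\}
$$
has conditional probability at least $q$. By (3.1) and Chebyshev's inequality, the event
$$
\big|x(t_{k+1})-x(t_k)-\Sigma(x(t_k))(X_{t_{k+1}}-X_{t_k})\big|>s_0d_k
$$
has conditional probability at most $q/2$. So, with positive conditional probability, $A_{t_{k+1}}$ occurs and $x$ makes a step in the direction of $\xi_*$ of length between $s_0d_k$ and $4s_1d_k$. If $x(t_k)=\xi_*$, either direction may be used.

Take $k_0$ so large that this holds, and $4s_1d_k\le N$, for all $k\ge k_0$. Define
$$
\beta_{k_0}=N,\qquad\beta_{k+1}=\max\{\beta_k-s_0d_k,\ 4s_1d_k\}\le N .
$$
By induction, $\mathbb P(A_{t_k}\cap\{|x(t_k)-\xi_*|\le\beta_k\})>0$. As $\sum d_k=\infty$, we have $\beta_{k+1}=4s_1d_k\le Cr_{k+1}$ for infinitely many $k$. ∎

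We can now prove the lower bound.

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose $\sigma(T,x,\phi(x),0)\neq0$ for all $x$. If a feasible control exists for some $x_0$, then*
$$
\Sigma(x)^2|\phi''(x)|\le2\kappa D(x)\tag{3.3}
$$
*at every point where $\phi'$ is differentiable.*

*Proof.* Let $t=T-r$. Under $\mathbb P(\,\cdot\mid A_t)$, the pair $(x(t),y(t))$ is independent of $L_T-L_t$, whose support contains $0$ and $r/\kappa$. By Fubini's theorem and continuity, (3.2) remains true when $L_T-L_t$ is replaced by either of these two numbers. Subtracting the two versions gives
$$
\big|P_{\Sigma(\xi)^2r/\kappa}\phi(\xi)-\phi(\xi)\big|\le rD(\xi)+2C_Nr^{3/2},\qquad\xi=x(t),\tag{3.4}
$$
almost surely on $A_t\cap\{|x(t)|\le N\}$.

Let $\phi'$ be differentiable at $\xi_*$, and take $N>|\xi_*|$. By Lemma 3.2, there are numbers $r_n\downarrow0$ and $\xi_n=\xi_*+O(r_n)$ that satisfy (3.4). The remainder in the second-order Taylor expansion of $\phi$ at $\xi_*$ has the form $(u-\xi_*)^2\eta(u)$, where $\eta$ is bounded and tends to $0$ at $\xi_*$. Dominated convergence gives
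$$
\frac{P_{\Sigma(\xi_n)^2r_n/\kappa}\phi(\xi_n)-\phi(\xi_n)}{r_n}\longrightarrow\frac{\Sigma(\xi_*)^2\phi''(\xi_*)}{2\kappa}.
$$
Since $D$ is continuous, (3.3) follows. ∎

In particular, under these hypotheses an uncontrolled system is solvable only if $\phi$ is affine. The next result shows that the constant $2\kappa$ is optimal, whether or not $U$ is convex.

**Theorem 3.2.** *Let Assumption 2.1 hold with $b,f,\sigma$ independent of $t$. Suppose $\phi\in C^2$ with $\phi''$ uniformly continuous, and suppose $b(x,\phi(x),v)$, $f(x,\phi(x),v)$ and $\sigma(x,\phi(x),0)$ are bounded. If*
$$
\inf_x\big(2\kappa D(x)-\Sigma(x)^2|\phi''(x)|\big)>0,
$$
*then there is $T_0>0$, independent of $\nu$ and $x_0$, such that a feasible control exists whenever $T\le T_0$.*

*Proof.* Put $\gamma=\Sigma^2\phi''/(2\kappa)$, and choose $\delta\in(0,1]$ with $D-|\gamma|\ge8\delta$. The functions $\Gamma^\pm$ and $\gamma$ are bounded and uniformly continuous. Mollification gives $c\in C_b^\infty$ within $\delta$ of $(\Gamma^++\Gamma^-+\gamma)/2$. Then
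$$
\Gamma^++\iota\gamma-c\ge3\delta,\qquad\Gamma^-+\iota\gamma-c\le-3\delta,\qquad\iota\in\{0,1\}.\tag{3.5}
$$

Let $\theta(t,x)=\phi(x)+(T-t)c(x)$. For small $T$ we have $\theta_x\ge-1/(2K)$, so the map $s\mapsto s-\sigma(x,\theta+e,\theta_xs)$ has slope at least $1/2$. For $|e|\le T$, its zero $s(t,x,e)$ is bounded, Lipschitz in $(x,e)$, and within $CT$ of $\Sigma(x)$.

Put $e=y-\theta(t,x)$, and solve
$$
dx=b\,dt+s\,dX,\qquad dy=-f\,dt+\theta_xs\,dX
$$
forward in time from $x(0)=x_0$ and $e(0)=0$. For a fixed control value the coefficients are bounded and Lipschitz on the strip $|e|\le T$. There, by Itô's formula,
$$
-\dot e=f+\theta_xb+\tfrac12\theta_{xx}s^2\dot L-c=\Gamma(x,v)+\kappa\dot L\,\gamma(x)-c(x)+O(T).\tag{3.6}
$$
Take $T_0$ so small that the last term is at most $\delta$ in absolute value.

Choose $\eta>0$ such that $|\Gamma(x,v)-\Gamma(x',v)|\le\delta/2$ for all $v$ whenever $|x-x'|\le2\eta$. For each $x'\in\eta\mathbb Z$, fix a maximizer $v^+(x')$ and a minimizer $v^-(x')$ of $\Gamma(x',\cdot)$. While $|x-x'|\le2\eta$, (3.5) and (3.6) show that $v^+(x')$ gives $\dot e\le-\delta$ and $v^-(x')$ gives $\dot e\ge\delta$.

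Use $v^+(x')$ until $e=-\delta(T-t)$, then $v^-(x')$ until $e=\delta(T-t)$, and repeat. Initially, and whenever $|x-x'|$ reaches $2\eta$, reset $x'$ to a nearest grid point. This rule keeps $|e|\le\delta(T-t)$. The switching times cannot accumulate before $T$, because $\dot e$ and the coefficients of $x$ are bounded. Hence $e(T)=0$, and $(x,y,\theta_xs)$ solves (1.1). ∎

## 4 Exact thresholds for a cash management system

Consider
$$
\begin{cases}
dx=(-y+v)\,dt+(1-z)\,dX_t,\\
-dy=(x+v)\,dt-z\,dX_t,\\
x(0)=x_0,\qquad y(T)=\phi(x(T)),
\end{cases}\tag{4.1}
$$
where $\phi$ is now only non-decreasing and Lipschitz. This is the model of [8, Section 5] with $m_1=0$ and $m_2=n_1=n_2=c_1=c_2=1$. We have added a noise term to the cash flow and allowed a nonlinear terminal utility. The system is strictly monotone:
$$
\Delta b\,\Delta y-\Delta f\,\Delta x=-|\Delta x|^2-|\Delta y|^2,\qquad\Delta\sigma\,\Delta z=-|\Delta z|^2.
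$$

We use Minty's parametrization of the graph of $\phi$. Define the $\frac12$-Lipschitz function $\psi$ by
$$
\psi(x+\phi(x))=\tfrac12(\phi(x)-x).
$$
The map $w\mapsto w/2-\psi(w)$ is the inverse of the bi-Lipschitz map $x\mapsto x+\phi(x)$. So $\psi'$ is Lipschitz if and only if $\phi'$ is, and then
$$
\psi''(x+\phi(x))=\frac{\phi''(x)}{(1+\phi'(x))^3}\quad\text{a.e.}\tag{4.2}
$$
Set
$$
m(t)=e^{T-t},\quad\mu(t)=\int_t^Tm\,ds,\quad\lambda(t)=\frac1\kappa\int_t^Tm^{-2}ds,\quad\Lambda_t=\int_0^tm^{-2}dL .
$$

**Lemma 4.1.** *In the variables $W=(x+y)/m$, $Y=m(y-x)/2$ and $Z=m^2(z-\frac12)$, system (4.1) is equivalent to*
$$
dW=m^{-1}dX,\qquad dY=-mv\,dt+Z\,dW,\qquad Y_T=\psi(W_T),\tag{4.3}
$$
$$
\tfrac12e^TW_0-e^{-T}Y_0=x_0.\tag{4.4}
$$
*A feasible control has exactly one solution, and it satisfies*
$$
Y_t=P_{\Lambda_T-\Lambda_t}\psi(W_t)+\mathbb E\Big[\int_t^Tmv\,ds\Bigm|\mathcal G_t\Big].\tag{4.5}
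$$

*Proof.* The equivalence follows by adding and subtracting the two equations. Since $\langle W\rangle=\Lambda$, conditioning on $\mathcal G_t$ gives (4.5).

The $\sigma$-field $\mathcal F'_0$ is trivial, so $W_0$ and $Y_0$ are constants. Taking expectations in (4.5) expresses $Y_0$ as a $\frac12$-Lipschitz function of $W_0$. After any such function is substituted, the left side of (4.4) has slope at least $\sinh T$ in $W_0$. Thus $W_0$ is determined, and then so are $W$, $Y$ and $Z$. ∎

### 4.1 Compact control domains

**Theorem 4.1.** *Let $U$ be nonempty and compact. For any $T>0$ and $x_0$, system (4.1) has a feasible control if and only if $\phi$ has a Lipschitz derivative and*
$$
|\phi''|\le2\kappa\,(\operatorname{diam}U)\,(1+\phi')^3\quad\text{a.e.}\tag{4.6}
$$
*In that case there is a feasible control taking only the values $\min U$ and $\max U$.*

Here $\Sigma=(1+\phi')^{-1}$ and $D=(1+\phi')\operatorname{diam}U$, so (4.6) is exactly (3.3).

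*Proof.* Write $\min U=\bar v-M$ and $\max U=\bar v+M$. By (4.2), the stated condition means that $|\psi''|\le4\kappa M$ in the sense of distributions.

Suppose a feasible control exists, and let $0<t<T$. Under $\mathbb P(\,\cdot\mid A_t)$, the variable $\Lambda_T-\Lambda_t$ is independent of $(W_t,Y_t)$, and its support contains $0$ and $\lambda(t)$. Moreover, the law of $W_t$ is a mixture of nondegenerate Gaussian laws. Using (4.5) at both ends of the support, as in (3.4), we obtain
$$
|P_{\lambda(t)}\psi-\psi|\le2M\mu(t)\quad\text{on }\mathbb R .
$$
Divide by $\lambda(t)$ and let $t\uparrow T$. This gives $|\psi''|\le4\kappa M$.

For the converse we run the heat semigroup at half speed. Put $\theta(t,w)=P_{\lambda(t)/2}\psi(w)+\bar v\mu(t)$. Itô's formula gives $d\theta(t,W_t)=-mv^*dt+\theta_w\,dW$, where
$$
v^*=\bar v-\tfrac12m^{-3}\,\theta_{ww}(t,W_t)\Big(\dot L-\frac1{2\kappa}\Big).\tag{4.7}
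$$
Thus $|v^*-\bar v|\le Mm^{-3}$. Choose $W_0$ so that (4.4) holds with $Y_0=\theta(0,W_0)$, and take $Z=\theta_w$. If $M=0$ we are done.

If $M>0$, put $\beta(t)=M\int_t^T(m-m^{-2})\,ds$, which is positive for $t<T$. The error $e=Y-\theta(t,W)$ satisfies $\dot e=-m(v-v^*)$. The value $v=\bar v+M$ gives $\dot e\le\dot\beta$, and $v=\bar v-M$ gives $\dot e\ge-\dot\beta$. Use the first value until $e=-\beta$, then the second until $e=\beta$, and repeat. As in Theorem 3.2, $|e|\le\beta$ and the switches do not accumulate before $T$. Hence $Y_T=\psi(W_T)$. ∎

### 4.2 Unbounded controls

In this subsection $U=\mathbb R$, $2<p<\infty$, and $\phi$ is affine near $+\infty$ and near $-\infty$. Then $\psi''$ is a compactly supported distribution, and
$$
h(r)=\|(P_r\psi)''\|_{L^p(\mathbb R)}
$$
is finite and non-increasing on $(0,\infty)$. The heat equation gives
$$
\|P_\ell\psi-P_{\ell'}\psi\|_p\le\frac12\int_{\ell'}^{\ell}h(s)\,ds,\qquad0\le\ell'\le\ell.\tag{4.8}
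$$
Put $Q_t\psi=\mathbb E[P_{\Lambda_T-\Lambda_t}\psi\mid A_t]$. We need two estimates.

**Lemma 4.2.** *For all small $r$, $\ r\,h(r)\le C\|Q_{T-r}\psi-\psi\|_p$.*

*Proof.* Let $\rho_r(u)=\mathbb P(\Lambda_T-\Lambda_{T-r}>ru\mid A_{T-r})$. By Lemma 2.1, $\rho_r\ge\frac12$ on $[0,1/(2\kappa)]$ when $r$ is small. We have
$$
Q_{T-r}\psi-\psi=\frac r2\int_0^{1/\kappa}\rho_r(u)\,P_{ru}\psi''\,du .
$$
The Fourier transform of the right side is $\frac r2g_r(\sqrt r\,\xi)\widehat{\psi''}(\xi)$, where
$$
g_r(\xi)=\int_0^{1/\kappa}\rho_r(u)e^{-u\xi^2/2}du\ge\frac{c}{1+\xi^2},\qquad|g_r'(\xi)|\le C|\xi| .
$$
Therefore $e^{-\xi^2/2}/g_r(\xi)$ is bounded in $H^1(\mathbb R)$, uniformly in small $r$. By Plancherel's theorem and the Cauchy–Schwarz inequality, its inverse Fourier transform is bounded in $L^1$. After rescaling, $rP_r\psi''$ is the convolution of $Q_{T-r}\psi-\psi$ with a kernel of uniformly bounded $L^1$ norm. Young's inequality finishes the proof. ∎

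**Lemma 4.3.** *Let $\kappa(r)=\kappa+\int_0^r\bar\nu(s)\,ds$. For $0<r\le1$,*
$$
\mathbb E\sup_{s<r}\Big|L_s-\frac s{\kappa(r)}\Big|^p\le Cr^{p/2}\int_0^rs^{p/2}\bar\nu(s)\,ds .
$$

*Proof.* Replace every jump $\Delta S$ by $\Delta S\wedge r$, and call the resulting subordinator $S^r$. Its inverse agrees with $L$ on $[0,r)$, and $\mathcal M_u=S^r_u-\kappa(r)u$ is a compensated sum of jumps. From $S^r_{L_s-}\le s\le S^r_{L_s}$ we get
$$
|s-\kappa(r)L_s|\le\sup_{u\le r/\kappa}|\mathcal M_u|,\qquad s<r.
$$
Kunita's inequality [1, Theorem 4.4.23] states that
$$
\mathbb E\sup_{u\le r/\kappa}|\mathcal M_u|^p\le C\Big(r\int(s\wedge r)^2\nu(ds)\Big)^{p/2}+Cr\int(s\wedge r)^p\nu(ds).
$$
Both terms are at most $Cr^{p/2}\int(s\wedge r)^{1+p/2}\nu(ds)$. For the first, use Hölder's inequality for the measure $(s\wedge r)\nu(ds)$, whose mass is bounded. For the second, use $s\wedge r\le r$. Finally,
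$$
\int(s\wedge r)^{1+p/2}\nu(ds)=\Big(1+\frac p2\Big)\int_0^rs^{p/2}\bar\nu(s)\,ds.\qquad∎
$$

In contrast with (4.6), the $L^p$ threshold depends on the frequency of short pauses.

**Theorem 4.2.** *Let $U=\mathbb R$ and $2<p<\infty$. Let $\phi$ be non-decreasing, Lipschitz, and affine near $+\infty$ and near $-\infty$. For any $T>0$ and $x_0$, system (4.1) has a feasible control with $\mathbb E\int_0^T|v|^pdt<\infty$ if and only if*
$$
\int_0^1r\,\bar\nu(r)\,\|(P_r\psi)''\|_p^p\,dr<\infty.\tag{4.9}
$$

*Proof.* **Necessity.** Write $r=T-t$ and $V=\int_0^T|v|^pds$. Hölder's inequality gives
$$
\Big|\int_t^Tmv\,ds\Big|^p\le Cr^{p-1}V.\tag{4.10}
$$
At most one jump of $S$ satisfies $S_{u-}<T\le S_u$. If there is one, and $t=S_{u-}$, then $W$ and $\int Z\,dW$ are constant on $[t,T]$. In that case $Y_t-\psi(W_t)=\int_t^Tmv\,ds$. Lemma 2.1 iv) and (4.10) now give
$$
\int_0^T\bar\nu(r)\,r^{1-p}\,\mathbb E\big[|Y_t-\psi(W_t)|^p;A_t\big]\,dt\le C\,\mathbb EV.\tag{4.11}
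$$

On $A_t$, conditioning (4.5) on $\mathcal F'_t$ yields
$$
Y_t-Q_t\psi(W_t)=\mathbb E\Big[\int_t^Tmv\,ds\Bigm|\mathcal F'_t\Big].
$$
By (4.10), Jensen's inequality and $\int_0^T\bar\nu<\infty$, (4.11) also holds with $Q_t\psi$ in place of $\psi$. Hence
$$
\int_0^T\bar\nu(r)\,r^{1-p}\,\mathbb E\big[|Q_t\psi-\psi|^p(W_t);A_t\big]\,dt<\infty .
$$

Choose $N$ with $\operatorname{supp}\psi''\subset[1-N,N-1]$. For $t\ge T/2$ we have $0<\Lambda_{T/2}\le\Lambda_t\le T/\kappa$, and $\mathbb P(A_t)$ is bounded below. Since $W_t$ is conditionally Gaussian, the measure $\mathbb P(A_t\cap\{W_t\in dw\})$ has a density bounded below on $[-N,N]$, uniformly in these $t$.

Outside this interval, Gaussian decay shows that $\|(P_u\psi)''\|_{L^p(|w|>N)}$ is bounded for $0<u\le T/\kappa$. Thus $\|Q_t\psi-\psi\|_{L^p(|w|>N)}\le Cr$. Combining the two regions gives
$$
\int_0^{T/2}\bar\nu(r)\,r^{1-p}\,\|Q_{T-r}\psi-\psi\|_p^p\,dr<\infty,
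$$
and Lemma 4.2 gives (4.9).

**Sufficiency.** At dyadic times we forecast the remaining variance. The forecast is zero if the clock stood still during the preceding interval. The control pays each resulting error during the next interval.

*Step 1: the errors.* Put $r_j=2^{-j}T$, $t_j=T-r_j$, and
$$
\Delta_j=\Lambda_{t_{j+1}}-\Lambda_{t_j},\quad F_j=\{\Delta_j>0\},\quad\delta_j=\frac{r_{j+1}}{\kappa(r_{j-1})},\quad a_j=\sum_{i\ge j}\delta_i .
$$
Then $a_j\le r_j/\kappa$, $\kappa a_j/r_j\to1$ and $\Delta_j\le r_j/(2\kappa)$. Fix $j_0\ge2$ such that $r_{j_0-1}\le1$, $\bar\nu(r_{j_0})>0$, and
$$
\min\{a_j-\Delta_j,\ a_{j+1}\}\ge\frac{r_j}{4\kappa}\qquad\text{for }j\ge j_0.\tag{4.12}
$$

For now, regard $W_0\in\mathbb R$ as a free parameter. For $j\ge j_0$ define $\ell_j=a_j1_{F_{j-1}}$, $\Theta_j=P_{\ell_j}\psi(W_{t_j})$, and
$$
Z_t=\big(P_{a_j-(\Lambda_t-\Lambda_{t_j})}\psi\big)'(W_t),\qquad t_j<t\le t_{j+1}.
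$$
Note that $|Z|\le\frac12$. By Itô's formula, the $\mathcal F'_{t_{j+1}}$-measurable error
$$
\varepsilon_j=\Theta_{j+1}-\Theta_j-\int_{t_j}^{t_{j+1}}Z\,dW
$$
equals
$$
(P_{\ell_{j+1}}-P_{a_j-\Delta_j})\psi(W_{t_{j+1}})+(P_{a_j}-P_{\ell_j})\psi(W_{t_j}).
$$

*Step 2: their size.* Let $c=\min\{1,1/(8\kappa)\}$. We claim that
$$
\int_{\mathbb R}\mathbb E|\varepsilon_j|^p\,dW_0\le Cr_j^{p/2}\int_0^{r_{j-1}}s^{p/2}\bar\nu(s)\,h(cs)^p\,ds.\tag{4.13}
$$
Changing $W_0$ translates the whole path of $W$. Integration in $W_0$ therefore turns each term of $\varepsilon_j$ into a norm of the kind bounded in (4.8). There are three cases.

If neither $F_{j-1}$ nor $F_j$ occurs, then $\ell_j=\ell_{j+1}=\Delta_j=0$ and $W_{t_{j+1}}=W_{t_j}$. Hence $\varepsilon_j=0$.

If exactly one occurs, then a jump of $S$ of size at least $r_{j+1}$ starts in $(t_{j-1},t_j]$ or ends in $[t_j,t_{j+1})$. By Lemma 2.1 iv) and $dL\le dt/\kappa$, this has probability at most $2\kappa^{-1}r_j\bar\nu(r_{j+1})$. Since $h$ is non-increasing, this case contributes at most
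$$
Cr_j\bar\nu(r_{j+1})\Big(\int_0^{r_{j+1}}h(s)\,ds\Big)^p\le Cr_j^{p/2}\,\bar\nu(r_{j+1})\int_0^{r_{j+1}}s^{p/2}h(s)^pds .
$$
Here we used Hölder's inequality and $p>2$. As $\bar\nu$ and $h$ are non-increasing, this is bounded by the right side of (4.13).

If both occur, then $\ell_j=a_j$ and $\ell_{j+1}=a_j-\delta_j$. By (4.8) and (4.12), the contribution is at most
$$
h\big(r_j/(4\kappa)\big)^p\ \mathbb E\big[|\Delta_j-\delta_j|^p;F_{j-1}\big].
$$
On $F_{j-1}$ we have $t_{j-1}\le\tau_{t_{j-1}}<t_j$. Apply Lemma 4.3 with $r=r_{j-1}$ to the clock restarted at $\tau_{t_{j-1}}$. Since $|\Delta_j-(L_{t_{j+1}}-L_{t_j})|\le r_j^2/\kappa$, we get
$$
\mathbb E\big[|\Delta_j-\delta_j|^p;F_{j-1}\big]\le Cr_j^{p/2}\int_0^{r_{j-1}}s^{p/2}\bar\nu(s)\,ds+Cr_j^{2p}.
$$
The first term absorbs the second, because $\bar\nu(r_{j_0})>0$. Also $h(r_j/(4\kappa))\le h(cs)$ for $s\le r_{j-1}$. This proves (4.13).

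*Step 3: the control.* Since $p>2$, we have $\sum_{j:\,r_{j-1}\ge s}r_j^{1-p/2}\le Cs^{1-p/2}$. Therefore
$$
\int_{\mathbb R}\sum_{j\ge j_0}r_j^{1-p}\,\mathbb E|\varepsilon_j|^p\,dW_0\le C\int_0^1s\bar\nu(s)h(cs)^pds\le\frac C{c^2}\int_0^1s\bar\nu(s)h(s)^pds<\infty .
$$
Fix a value of $W_0$ for which the sum is finite, and determine $Y_0$ from (4.4). Put $\varepsilon_{j_0-1}=\Theta_{j_0}-Y_0\in L^p$. Take $Z=v=0$ on $[0,t_{j_0}]$, and
$$
m(t)v(t)=-\varepsilon_j/r_{j+2},\qquad t_{j+1}<t\le t_{j+2},\quad j\ge j_0-1.
$$
This control is $\mathcal F'_t$-predictable, and
$$
\mathbb E\int_0^T|v|^pdt\le C\sum_{j\ge j_0-1}r_j^{1-p}\,\mathbb E|\varepsilon_j|^p<\infty.
$$
By induction, $Y=Y_0-\int mv\,dt+\int Z\,dW$ satisfies $Y_{t_{j+1}}=\Theta_{j+1}-\varepsilon_j$. Letting $j\to\infty$ gives $Y_T=\psi(W_T)$. ∎

**Corollary 4.1.** *In the setting of Theorem 4.2, suppose $\bar\nu(r)\asymp r^{-\alpha}$ as $r\downarrow0$, where $0\le\alpha<1$. A feasible $L^p$ control exists if and only if $\psi$ belongs locally to the Besov space*
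$$
B^{s}_{p,p},\qquad s=2-\frac{4-2\alpha}{p}.
$$
*For $\phi(x)=x^+$, this holds exactly when $p<5-2\alpha$.*

*Proof.* For $\beta>0$, a tempered distribution $u$ lies in $B^{-\beta}_{p,p}(\mathbb R)$ if and only if $\int_0^1r^{\beta p/2-1}\|P_ru\|_p^p\,dr<\infty$; see [15, Section 2.6.4]. Apply this to the compactly supported distribution $u=\psi''$, with $\beta=(4-2\alpha)/p$.

If $\phi(x)=x^+$, then $\psi''$ is half the Dirac mass at $0$. So $h(r)^p$ is a constant multiple of $r^{-(p-1)/2}$, and (4.9) reads $p<5-2\alpha$. ∎

## 5 Applications to the maximum principle in bear markets

Consider (4.1) with $U=[-M,M]$ and the cost $J(v)=-y(0)$, minimized over feasible controls. This is the problem of [8, Section 2.3] with zero running and terminal costs and initial cost $-y$. The adjoint equation of [8] is
$$
\begin{cases}
dp(t)=q(t)\,dt+k(t)\,dX_t,\qquad dq(t)=p(t)\,dt+k(t)\,dX_t,\\
p(0)=1,\qquad q(T)=-\phi'(x(T))\,p(T),
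\end{cases}\tag{5.1}
$$
and the Hamiltonian is
$$
H=q(-y+v)-p(x+v).
$$
According to [8, Theorem 3.1], an optimal control should minimize $H$ over $U$.

For $\ell\ge0$, let $w(\ell)$ be the unique root $w$ of
$$
\tfrac12e^Tw-e^{-T}\big(P_\ell\psi(w)+M\mu(0)\big)=x_0.\tag{5.2}
$$
The left side has slope at least $\sinh T$ in $w$.

**Theorem 5.1.** *Let $\phi\in C^2$ be non-decreasing, Lipschitz, convex and not affine, and let (4.6) hold with $U=[-M,M]$.*

i) *For every $\nu\ne0$, the largest feasible value of $y(0)$ is $e^Tw(0)-x_0$. It is attained by*
$$
u(t)=M-\tfrac12m(t)^{-3}\,\psi''(W_t)\,\dot L_t,\qquad W_t=w(0)+\int_0^tm^{-1}dX .
$$
*For $\nu=0$ the largest value is $e^Tw(\lambda(0))-x_0$, which is strictly greater.*

ii) *Let $\nu\ne0$, and take any optimal control. Then (5.1) has a unique square-integrable $\mathcal G_t$-adapted solution, and the control fails to minimize $H$ on a set of positive $dt\otimes d\mathbb P$ measure. It also fails to minimize $\mathbb E[H\mid\mathcal F'_t]$.*

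For instance, $\phi(x)=\log(1+e^x)$ qualifies whenever $16\kappa M\ge1$.

*Proof.* i) We have $y(0)=e^TW_0-x_0$, so we must maximize $W_0$. By (4.5), $Y_0\le P_{\Lambda_T}\psi(W_0)+M\mu(0)$ almost surely. If $\nu\neq0$, then $0$ is in the support of $\Lambda_T$, and hence $Y_0\le\psi(W_0)+M\mu(0)$. Comparing (4.4) with (5.2) gives $W_0\le w(0)$.

By (4.2) and (4.6), $0\le\psi''\le4\kappa M$, so $u$ takes values in $U$. Itô's formula shows that $Y_t=\psi(W_t)+M\mu(t)$ and $Z_t=\psi'(W_t)$ solve (4.3)–(4.4) under $u$. Thus the bound is attained.

If $\nu=0$, Lemma 4.1 still applies, and $\Lambda_T=\lambda(0)$. The same argument gives $W_0\le w(\lambda(0))$. Equality holds for $v\equiv M$, with $Y_t=P_{\lambda(t)}\psi(W_t)+M\mu(t)$. Since $\psi$ is convex and not affine, $P_\ell\psi>\psi$ everywhere for $\ell>0$. Hence $w(\lambda(0))>w(0)$.

ii) Let $v$ be optimal. Then $W_0=w(0)$ and $Y_0=\psi(W_0)+M\mu(0)$. Taking expectations in (4.5) gives
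$$
\mathbb E\int_0^Tm\,(M-v)\,dt=\mathbb E\,P_{\Lambda_T}\psi(W_0)-\psi(W_0)>0.\tag{5.3}
$$

Put
$$
\varrho=\frac{1-\phi'(x(T))}{1+\phi'(x(T))}\in(-1,1].
$$
For any square-integrable $\mathcal G_t$-adapted solution of (5.1), we have $p(t)-q(t)=\chi e^{-t}$ with $\chi$ measurable for $\mathcal G_0$. Also $e^{-t}(p(t)+q(t))$ is a martingale, and the terminal condition reads $p(T)+q(T)=\varrho\,(p(T)-q(T))$. Using $p(0)=1$, we find
$$
p(t)+q(t)=\chi e^{t-2T}\,\mathbb E[\varrho\mid\mathcal G_t],\qquad\chi=\frac{2}{1+e^{-2T}\,\mathbb E[\varrho\mid\mathcal G_0]}\ge1 .
$$
This proves uniqueness. These formulas also define a solution. Indeed, by [18, Theorem 2.2], every element of $L^2(\mathcal G_T)$ equals its conditional mean given $\mathcal G_0$ plus a square-integrable stochastic integral against $X$, and this supplies $k$.

The coefficient of $v$ in $H$ is $q(t)-p(t)\le-e^{-t}$. Therefore $M$ is the only minimizer of $H$, and also of $\mathbb E[H\mid\mathcal F'_t]$. By (5.3), $v<M$ on a set of positive measure. ∎

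Part ii) covers any $\mathcal F'_t$-adapted solution of (5.1) as well. It also shows that solving the adjoint equation in the enlarged filtration does not restore the principle while the state is required to be non-anticipating.

## 6 Concluding remarks

In the natural filtration of a sub-diffusion, solvability of (1.1) is itself a constraint on the control. Theorems 3.1, 3.2 and 4.1 identify its sharp constant for compact control domains. Theorem 4.2 gives the exact regularity needed for $L^p$ controls of system (4.1). Theorem 5.1 shows that this constraint can be active at the optimum even for smooth, strictly monotone data. These results do not conflict with [18, 19], where solutions of backward equations may depend on the future of the clock. They also leave intact the explicit solution of the linear example in [8].

We have treated scalar equations with $\kappa>0$. Three questions remain open here: a feasibility criterion for general nonlinear systems on long horizons, the $L^p$ threshold beyond system (4.1), and a maximum principle with multipliers for the feasibility constraint.
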